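# The Price of One More Active Expert: A Sawtooth Law for Sparse Mixture-of-Experts

Claude

*Autonomous unpublished manuscript*

## Abstract

A Sparse Mixture-of-Experts (SMoE) layer that activates more experts is usually taken to be at least as expressive as one that activates fewer. We test this belief by asking how many experts a top-$k'$ layer needs in order to approximate, to arbitrary accuracy, a nondegenerate top-$k$ layer with $T$ experts. For affine routers, the normalized softmax gate and ReLU experts of any fixed size, we determine the order of the answer for all $k,k'$. No number suffices when $k'<k$. For $k'>k$ the answer is $\Theta(T^{s+1})$, where $s=\lceil (km-k')/(m-1)\rceil$ and $m=\lceil k'/k\rceil$. The exponent is a sawtooth in $k'$. It jumps from $1$ to $k$ when a single active expert is added, and then falls back step by step. Up to a factor $k$, both top-$(k+1)$ routing and full activation need $\binom Tk$ experts, one for each routing region of the target. The effect disappears if the router has a bias that is used only for selection.

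## 1 Introduction

An SMoE layer [2] scores $T$ experts, keeps the $k$ best, and averages them with softmax weights. Zhao et al. [1] study how $k$ should be chosen for compositional tasks. They define the class $\mathcal F(T,k)$ of such layers and model its approximation error as a decreasing function of $k$, to be traded against an estimation error. They also raise $k$ in pretrained models and report that easy tasks can suffer.

Over-activation with frozen weights might fail only because the weights were tuned for another $k$. The trade-off in [1] suggests that retraining would remove the problem, since a larger $k$ should give a richer class. But every selected expert enters the softmax normalization, so an unwanted expert cannot simply be ignored. This leads to our question: **if the router and all experts may be redesigned, how many experts does a top-$k'$ layer need to do what a top-$k$ layer does with $T$?**

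Our contributions are as follows.

- We find the exact exponent of $T$ for every pair $(k,k')$. The lower bound allows arbitrary, even diverging, weights. The upper bound uses only copies of the original experts.
- We give non-asymptotic bounds for one extra active expert and for full activation. With the routing shape of DBRX (4 of 16), top-8 needs at most 32 experts, while top-5 needs at least 1820. For 8 of 128, top-16 needs at most 256 experts, while top-9 needs more than $10^{12}$.
- We trace the effect to the use of one logit for both selection and weighting, and show that separating these roles removes it.

## 2 Related Works

**Expressivity of Mixture-of-Experts.** Boix-Adsera and Rigollet [3] prove, for equally weighted experts, that a layer with sufficiently fewer configurations $\binom{T'}{k'}$ cannot approximate certain layers with more. Su et al. [4] count linear regions, and He et al. [5] bound approximation errors for a fixed number of experts. The separation in [3] has constant error, which ours does not claim. Ours runs in the opposite direction: the layer that fails has more active experts and may have far more configurations. Counting configurations cannot detect it.

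**Identifiability and Changing $k$.** The closest work is by Nguyen et al. [6], who fit a top-$K$ Gaussian mixture of experts with a larger number of active experts. They give a necessary condition on that number over a compact parameter set, in a model whose intercepts play no part in selection. Tran et al. [7] classify the symmetries of top-$k$ layers at a common $k$. We share their use of exponential sums on regions where ReLU experts are affine. Cheng et al. [8] show empirically that the normalization rule matters when $k$ is changed after training. We know of no earlier result that determines the number of experts needed.

**Sparse Multiples of a Linear Form.** Our proof reduces to polynomials divisible by $a_1+\dots+a_k$. Gaps in their possible numbers of terms are a known theme in CR geometry [9, 10]. Lemma 7 is a statement of this kind, and we claim no novelty for it. The averaging in Lemma 8 follows Delsarte's linear programming method [11]. The determinant test in Lemma 5 is in the spirit of Kronecker's Hankel criterion. Cloning experts and hardening a softmax by scaling are folklore.

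## 3 Case Study: From Top-2 to Top-3

### 3.1 Doubling the number of active experts is cheap

Take a top-2 layer and duplicate every expert together with its logit. Top-4 routing on these $2T$ experts gives the same function.

### 3.2 Adding one active expert is not

For top-3 routing, one might add a dummy expert of negligible weight. The dummy would have to outrank the third-best expert, whose logit can be arbitrarily close to the second-best. Its weight would then not be negligible.

One might instead split one of the two active experts into two halves. This lowers their logits by $\log 2$, so an unsplit competitor can overtake them. The remedy is to split every expert except the leader, which requires knowing the leader. We therefore build one group of $2T-1$ experts for each possible leader, and use a large multiple of the leader's logit to choose the group. Theorem 1 shows that this quadratic cost cannot be avoided.

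## 4 Theoretical Analysis

### 4.1 Preliminaries

**Sparse Mixture-of-Experts.** We use the gate of [1] with affine logits.

**Definition 1.** The class $\mathcal F(T,k)$ consists of the functions on $\mathbb R^d$ of the form
$$f(x)=\frac{\sum_{j\in J(x)}e^{g_j(x)}h_j(x)}{\sum_{j\in J(x)}e^{g_j(x)}},$$
where $g_1,\dots,g_T$ are affine, $h_1,\dots,h_T\in\mathcal H$ are real-valued, and $J(x)$ indexes the $k$ largest logits. Ties are broken by index.

**Assumption 1.** There are $\Delta$ and $L$ such that each $h\in\mathcal H$ is a polynomial of degree at most $\Delta$ on each cell of some arrangement of at most $L$ hyperplanes.

This covers constant experts, linear experts, and ReLU networks of any fixed width and depth. None of our bounds depends on $\Delta$ or $L$.

**Assumption 2.** The target $f^*\in\mathcal F(T,k)$ has $2\le k<T$, its logits have linearly independent gradients, and no two of its experts agree on a nonempty open set.

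For $T\le d$, this holds for generic routers and generic output biases. Vector-valued layers are covered by applying the lower bounds to one output coordinate. The case $k=1$ is trivial, since $k'$ copies of each expert suffice.

**Approximation Error.** Let the input $X$ have an everywhere positive density, such as a Gaussian one. We call a member of $\mathcal F(T',k')$ a *student*.

**Definition 2.** Put
$$E_{\rm app}(T',k')=\inf_{f\in\mathcal F(T',k')}\mathbb E\min\{1,|f(X)-f^*(X)|\}.$$
Let $T^\star(k')$ be the least $T'\ge k'$ with $E_{\rm app}(T',k')=0$, or $\infty$ if there is none.

### 4.2 Approximation Error Analysis

**Theorem 1 (Sawtooth law).** *Under Assumptions 1 and 2, $T^\star(k')=\infty$ for $k'<k$. For $k'\ge k$, let $m=\lceil k'/k\rceil$, and let $s$ be the least nonnegative integer such that*
$$k'\ge km-s(m-1).\tag{1}$$
*Then $s\le k-1$ and*
$$\frac{\binom{T}{s+1}}{B\binom{k}{s+1}}\;\le\;T^\star(k')\;\le\;mT\binom Ts,$$
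*where $B=1$ if $k'<2k$ and $B=\binom{kk'}{s+1}$ otherwise. In particular, $T^\star(k')=\Theta(T^{s+1})$ for fixed $k$ and $k'$.*

For a top-4 target the exponents are:

| $k'$ | 4 | 5 | 6 | 7 | 8 | 9 | 10 | 11 | 12 | 13 |
|---|---|---|---|---|---|---|---|---|---|---|
| exponent of $T$ | 1 | 4 | 3 | 2 | 1 | 3 | 2 | 2 | 1 | 2 |

**Theorem 2 (One more expert, and all experts).** *Under the same assumptions,*
$$\binom Tk\le T^\star(k+1)\le k\binom Tk .$$
*The least $T'$ with $E_{\rm app}(T',T')=0$ lies between $(k-1)\binom Tk$ and $k\binom Tk$.*

The proofs are in Appendix A. The lower bound starts from the complex poles of the target. These force the student's softmax denominator to be divisible by the target's, whatever the student's experts are. Near a point where all target logits tie, the selected student experts are either *heavy*, meaning that they are always selected with their group, or have equal weight. Equal weights can only fill a multiple of $k$ places, so heavy experts must account for the shortfall $km-k'$. The main step shows that the heavy experts and one further expert then identify $s+1$ members of the target's active set. About $T^{s+1}$ student experts are needed to do this for all active sets.

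### 4.3 Optimal Sparsity Analysis

**Dependence on $k'$.** For $k<k'\le 2k$ the exponent is $2k-k'+1$. Later teeth are lower, and for $k'>k(k-1)$ the exponent is 1 or 2. Since $E_{\rm app}(T,k)=0<E_{\rm app}(T,k+1)$ whenever $T\ge k+2$, the approximation error is not monotone in the number of active experts.

**Dependence on the Budget.** Spare experts can be switched off with very negative logits. Suppose $T'=\lfloor T^\alpha\rfloor$ for a non-integer $\alpha>1$. For fixed $k'\ge k$ and large $T$, the error vanishes exactly when
$$k'\ge km-(\lfloor\alpha\rfloor-1)(m-1).$$
Thus each additional power of $T$ widens a window of good sparsity levels just below each multiple of $k$.

**Dependence on the Gate.** Some routers add a bias to each logit for selection but omit it from the weights. This device was introduced for load balancing [12], and it also removes the sawtooth.

**Proposition 3.** *With selection-only biases, $T+k'-k$ experts give zero approximation error for every $k'\ge k$.*

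*Proof.* Add $k'-k$ experts with logit $-K$ and selection bias $2K$. For fixed $x$ and large $K$, they are selected along with the original $k$ experts. Their weights tend to zero as $K\to\infty$, and dominated convergence applies. ∎

## 5 Conclusion

Raising the number of active experts does not simply enlarge the hypothesis class of an SMoE layer. The number of experts needed to retain the old functions follows a sawtooth, and it is of the largest possible order when $k$ grows by one.

Our lower bounds show that the error is strictly positive below the stated sizes, but they do not say how large it is. They therefore do not by themselves explain the accuracy losses reported in [1]. The cost at a fixed accuracy remains open, as does the case of SwiGLU or GELU experts, which fall outside Assumption 1.

## A Complete Proofs

### A.1 Notation

By Assumption 2, we may choose affine coordinates in which the target's logits are $x_1,\dots,x_T$. A *$k$-set* is a $k$-element subset $J\subseteq[T]$. Put
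$$D_J(x)=\sum_{j\in J}e^{x_j},\qquad \Lambda_J=\Big\{v\in\mathbb Z^d:\ \operatorname{supp}v\subseteq J,\ \sum_jv_j=0\Big\}.$$

An *exponential sum* is a finite sum $P=\sum_i c_ie^{\langle u_i,x\rangle}$ with real coefficients and exponents $u_i\in\mathbb R^d$. Its *terms* are counted after equal exponents are collected.

Sorting the exponents by cosets of $\Lambda_J$ splits $P$ into *blocks* $e^{\langle u,x\rangle}P_0(a)$. Here $P_0$ is a Laurent polynomial, homogeneous of degree zero, in the variables $a_j=e^{x_j}$, $j\in J$. We call $P$ *$J$-divisible* if every $P_0$ is a multiple of $D=\sum_{j\in J}a_j$. In that case $P=QD_J$ for an exponential sum $Q$.

We use two standard facts about such a product when $P\neq0$.

- **(F1)** For generic $y$, the exponent of $P$ that maximizes $\langle\cdot,y\rangle$ is the sum of the maximizing exponents of $Q$ and $D_J$. It has no other decomposition as such a sum, so it determines $\arg\max_{j\in J}y_j$.
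- **(F2)** Consequently, for every $y$, the width of the exponent set of $P$ in direction $y$ is the sum of the widths for $Q$ and $D_J$.

### A.2 Proof of Theorems 1 and 2

If $k\mid k'$, then $s=0$. If $k'>k$ and $k\nmid k'$, then $m\ge2$ and $1\le km-k'\le k-1$, so $1\le s\le k-1$.

**Upper bounds.** By (1), there are integers $n_1,\dots,n_s\in[1,m]$ with sum $k'-(k-s)m$. For each $s$-element set $S\subseteq[T]$, assign these numbers to its elements as $n_{S,j}$, and put $n_{S,j}=m$ for $j\notin S$. Create $n_{S,j}$ copies of $h_j$, each with logit
$$K\sum_{i\in S}x_i+x_j-\log n_{S,j}.$$
This uses at most $mT\binom Ts$ experts.

Fix $x$ with $x_1,\dots,x_T$ distinct, and let $S$ index the $s$ largest. For large $K$, the experts created for $S$ outrank all others. Among them, ignore the common term $K\sum_{i\in S}x_i$. A copy of $j\in J(x)$ then has logit at least $x_j-\log m$, and a copy of $j\notin J(x)$ has logit exactly $x_j-\log m$.

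There are $k'$ copies of members of $J(x)$, so exactly these are selected. The copies of $j$ have total weight proportional to $e^{x_j}$, and the output is $f^*(x)$. Dominated convergence gives zero error.

For Theorem 2, create one expert for each $k$-set $J$ and each $j\in J$, with function $h_j$ and logit $K\sum_{i\in J}x_i+x_j$. As $K\to\infty$, all weight goes to the $k$ experts of $J(x)$. This works for any number of active experts from $k$ to $k\binom Tk$.

**Lower bounds.** Suppose $E_{\rm app}(T',k')=0$. Lemma 4 partitions the student's experts into groups and gives each expert a pair $(u_i,b_i)$. It assigns to each $k$-set $J$ a group $C$ and a subset $I\subseteq C$ such that $\sum_{i\in I}e^{b_i}e^{\langle u_i,x\rangle}$ is $J$-divisible.

*Case $k'<k$.* This is impossible, since the sum has at least $k$ terms by Lemma 6.

*Case $k\mid k'$.* By (F2), any direction $y$ that is orthogonal to all differences $u_i-u_{i'}$ has $y_1=\dots=y_T$. These differences therefore span a space of dimension at least $T-1$. Hence $T'\ge T$, which implies the claimed bound.

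*Full activation.* If $|C|\le k'$, then $I=C$ for every $J$ assigned to $C$. By Lemma 6, at most $|C|/(k-1)$ sets are assigned to $C$. When $k'=T'$ this applies to all groups, and so $T'\ge(k-1)\binom Tk$.

*Case $k'>k$ and $k\nmid k'$.* Groups with $|C|\le k'$ receive at most $|C|$ sets, as just shown. Consider a larger group $C$. Let $\beta$ be the $k'$-th largest $b_i$ in $C$, and put $H=\{i\in C:b_i>\beta\}$. The set $H$ depends only on $C$, and $|H|<k'$.

For every $J$ assigned to $C$, the set $I$ contains $H$, and its other members have $b_i=\beta$. So Lemma 8 applies with $c_i=e^{b_i-\beta}$. It gives $i\in C$ with $|V_J(H\cup\{i\})|\ge s+1$, where $V_J(\cdot)\subseteq J$ is defined in that lemma. We charge $J$ to $i$.

To count the sets charged to $i$, join two members of $H\cup\{i\}$ when their exponents differ in at most $k$ coordinates. Let $A_i$ be the union of the supports of these differences. The same union is obtained from a spanning forest, so $|A_i|\le kk'$. Every $J$ charged to $i$ contains $s+1$ elements of $A_i$. Hence at most
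$$\binom{kk'}{s+1}\binom{T-s-1}{k-s-1}$$
sets are charged to $i$.

If $k'<2k$, there is only one block, because each block has at least $k$ terms. Then $V_J(H\cup\{i\})$ is the set of all coordinates in which the exponents of $H\cup\{i\}$ disagree. This set does not depend on $J$, so the first factor can be dropped.

Summing over all experts gives
$$\binom Tk\le T'B\binom{T-s-1}{k-s-1},$$
which is the lower bound of Theorem 1. For $k'=k+1$ we have $s=k-1$ and $B=1$, so $T'\ge\binom Tk$. ∎

### A.3 Limits of students

**Lemma 4.** *Suppose $E_{\rm app}(T',k')=0$. Then there are a partition of $[T']$ into groups and pairs $(u_i,b_i)\in\mathbb R^d\times\mathbb R$ with the following property. For every $k$-set $J$, there are a group $C$ and a set $I\subseteq C$ such that:*

1. *$|I|=\min\{k',|C|\}$;*
2. *$b_i\ge b_{i'}$ for all $i\in I$ and $i'\in C\setminus I$;*
3. *$\sum_{i\in I}e^{\langle u_i,x\rangle+b_i}$ is $J$-divisible.*

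*Proof.* Take students $f_n\to f^*$ almost everywhere, with logits $\ell_i^n$ and experts $h_i^n$. Consider the finitely many sequences of affine functions given by the differences $\ell^n_i-\ell^n_{i'}$ and by the hyperplanes of the $h_i^n$. Pass to a subsequence on which each such sequence $\phi^n$ is identically zero or satisfies $\phi^n/\|\phi^n\|\to\hat\phi$. Arrange also that each logit difference converges or has norm tending to infinity.

Put $i$ and $i'$ in the same group when their difference converges. Fix a representative $i_C$ of each group. For $i\in C$, let
$$\lambda_i(x)=\langle u_i,x\rangle+b_i=\lim_n\big(\ell_i^n(x)-\ell_{i_C}^n(x)\big).$$

Given $J$, choose a closed ball on which the target selects $J$. Choose it to avoid the zero sets of all the $\hat\phi$ and the hyperplanes of the target's experts. Choose it also so close to the origin that $b_i>b_{i'}$ implies $\lambda_i>\lambda_{i'}$ on it.

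On this ball, for large $n$, every expert is a polynomial and the student selects a fixed set $I'$. Logit differences between groups tend uniformly to $\pm\infty$, so one group $C$ dominates. The set $I=I'\cap C$ satisfies the first two claims. Moreover,
$$\sum_{i\in I'}h_i^n\,e^{\ell_i^n-\ell_{i_C}^n}=f_n\sum_{i\in I'}e^{\ell_i^n-\ell_{i_C}^n}\longrightarrow f^*\sum_{i\in I}e^{\lambda_i}$$
almost everywhere on the ball. Lemma 5 gives the third claim. ∎

**Lemma 5.** *Let $P$ be an exponential sum. Let $G=\sum_{j\in J}h_je^{x_j}$, where the $h_j$ are polynomials that are not all equal. Suppose that, on some ball, $F=PG/D_J$ is the almost-everywhere limit of functions $F_n=\sum_{i=1}^{k'}p_i^ne^{\ell_i^n}$. Here the $\ell_i^n$ are affine and the $p_i^n$ are polynomials of degree at most $\Delta$. Then $P$ is $J$-divisible.*

*Proof.* The translates of $F_n$ lie in a space of dimension at most $R=k'\binom{d+\Delta}{\Delta}$. Thus
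$$\det\big[F_n(x^\alpha+y^\beta)\big]_{\alpha,\beta=0}^R=0$$
for all points $x^\alpha,y^\beta$. In the limit, $F$ satisfies the same identity almost everywhere on an open set of real arguments. After clearing denominators, analytic continuation extends it to all complex arguments at which the entries are defined.

Suppose that $D_J(z)=0$ and $P(z)G(z)\ne0$ for some $z\in\mathbb C^d$. Choose the $x^\alpha$ so that $D_J(z+x^\alpha-x^\beta)\ne0$ for $\alpha\ne\beta$. Put $y^\beta=z'-x^\beta$, and let $z'\to z$ with $D_J(z')\neq0$. The diagonal entries tend to infinity while the others stay bounded, so the determinant is eventually nonzero. This contradiction shows that $PG=0$ wherever $D_J=0$.

Now take $a\in(\mathbb C\setminus\{0\})^J$ such that $\sum_j a_j=0$ and $A=\sum_j a_jh_j$ is not the zero polynomial. Such points are dense in the hyperplane $D=0$. Choose $z$ with $e^{z_j}=a_j$ for $j\in J$, and let
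$$Y=\{y\in\mathbb R^d:\langle v,y\rangle\in\mathbb Z\text{ for all }v\in\Lambda_J\}.$$
For $y\in Y$, the function $D_J$ vanishes at $z+2\pi\mathrm iy$, and $G$ equals $A$ there up to a nonzero factor.

Fix $y\in Y$, and choose $w\in\mathbb Z^d\subseteq Y$ with $A(z+2\pi\mathrm i(y+w))\ne0$. Then $A(z+2\pi\mathrm i(y+nw))\neq0$ for all large integers $n$, so $P$ vanishes at these points. As a function of $n$, the value of $P$ is a linear combination of geometric sequences with nonzero ratios. It therefore vanishes at $n=0$ too. Hence
$$0=P(z+2\pi\mathrm iy)=\sum_{\text{blocks}}e^{\langle u,z\rangle}P_0(a)\,e^{2\pi\mathrm i\langle u,y\rangle}\qquad(y\in Y).$$

The group $Y$ contains $\mathbb Z^d$, the line $\mathbb R1_J$, and the coordinate axes outside $J$. So distinct cosets of $\Lambda_J$ give distinct characters of $Y$. Distinct characters are linearly independent, and therefore every $P_0(a)$ is zero. Each $P_0$ thus vanishes on a dense subset of the hyperplane $D=0$, and is divisible by $D$. ∎

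### A.4 Multiples of the softmax denominator

**Lemma 6.** *A nonzero exponential sum that is $J$-divisible for every $J$ in a family $\mathcal J$ of $k$-sets has at least $1+(k-1)|\mathcal J|$ terms.*

*Proof.* By (F1), the number of terms is at least the number of patterns $(\arg\max_{j\in J}y_j)_{J\in\mathcal J}$ arising from generic $y$. Add the sets one at a time. When adding $J$, take $y$ whose coordinates in $J$ are smaller than all the others. Permuting these coordinates leaves the maximizer in every other $k$-set unchanged, and gives $k$ different maximizers in $J$. So the number of patterns grows by at least $k-1$. ∎

**Lemma 7.** *If $Q$ is a homogeneous Laurent polynomial with at least two terms, then $QD$ has at least $2k-2$ terms.*

*Proof.* After multiplying by a monomial, $Q$ is a polynomial of degree $\delta\ge1$ that no variable divides. Let $E$ be the set of $j$ for which $a_j^\delta$ occurs in $Q$.

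Let $j\notin E$, and take a generic direction whose largest coordinate is $j$. The leading term of $Q$ in this direction involves some $a_i$ with $i\ne j$. A generic direction close to $-e_i+\varepsilon e_j$, for small $\varepsilon>0$, also has largest coordinate $j$. Its leading term in $Q$ is free of $a_i$. By (F1), we obtain $2(k-|E|)$ distinct terms of $QD$ in this way. Each involves a variable outside $E$.

The terms using only variables in $E$ include the $|E|$ pure powers $a_j^{\delta+1}$. There are at least $|E|-2$ others. If not, we could set all but three variables of $E$, and all variables outside $E$, to zero so that only three pure powers survive. The result would be a form
$$\gamma_1a^{\delta+1}+\gamma_2b^{\delta+1}+\gamma_3c^{\delta+1},\qquad\gamma_3\neq0,$$
vanishing on $a+b+c=0$. But substituting $c=-a-b$ leaves a nonzero coefficient of $a^\delta b$.

The total is at least $2(k-|E|)+2|E|-2=2k-2$. ∎

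**Lemma 8.** *Let $k'>k$ with $k\nmid k'$, and define $m$ and $s$ as in Theorem 1. Let $\sum_{i\in I}c_ie^{\langle u_i,x\rangle}$ be $J$-divisible, where $|I|=k'$ and all $c_i\ge1$. Call $H=\{i:c_i>1\}$ the set of heavy indices. For $E\subseteq I$, let $V_J(E)$ be the union of the supports of those differences $u_i-u_{i'}$, with $i,i'\in E$, that lie in $\Lambda_J$. Then $|V_J(H\cup\{i\})|\ge s+1$ for some $i\in I$.*

*Proof.* Suppose that all these sets have size at most $s$. Translate the exponents of each block into $\Lambda_J$. If the block contains a heavy index, do this so that one heavy index has exponent zero. Adding the blocks gives a Laurent polynomial
$$P=\sum_{i\in I}c_ia^{v_i}=QD.$$
Let $P'$ be the sum of the translated blocks that contain heavy indices. It is also a multiple of $D$.

Put $U=\bigcup_{i\in H}\operatorname{supp}v_i$ and $t=|U|$. Then $t\le s<k$, and $t\neq1$ because exponents have coordinate sum zero. Our supposition gives
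$$|U\cup\operatorname{supp}v_i|\le s\qquad\text{for every index }i\text{ of }P'.\tag{2}$$

*Step 1: $Q$ has integer coefficients.* Fix $j\in J\setminus U$. Non-integer coefficients of $P$ occur only in $a_j$-degree zero. Let $Q_2$ collect the terms of $Q$ with non-integer coefficients, and suppose that $Q_2\ne0$.

By (F1), the leading coefficient of $Q_2D$ in any generic direction is not an integer. Directions near $e_j$ and near $-e_j$ give leading terms of different $a_j$-degrees. Since $(Q-Q_2)D$ has integer coefficients, this is a contradiction.

Thus $M=Q(1,\dots,1)$ is an integer. Also $kM=\sum_i c_i\ge k'$, so $M\ge m$. The set $H$ is nonempty, since otherwise $k'=kM$. Hence $P'\neq0$.

By (F2), some exponent of $P'$ has a nonzero $j$-th coordinate. Then (2) gives $s\ge\max\{t+1,2\}$. Put $\sigma=s-1$, so that $\sigma\ge\max\{t,1\}$.

*Step 2: every coefficient of $P$ is at most $M$.* Label $J$ as $1,\dots,k$. For every $k$-th root of unity $\zeta\ne1$, the substitution $a_j=\zeta^j$ annihilates $D$, and hence $P$. By Fourier inversion, each residue class of $\sum_jj\,v_j$ modulo $k$ carries total weight exactly $M$.

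*Step 3: the heavy weight $\mu=\sum_{i\in H}c_i$ is at most $\sigma M$.* There are three cases.

**Case $t=0$.** All heavy indices have exponent zero, so Step 2 gives $\mu\le M$.

**Case $t>k/2$.** Here $s>k/2$ and $s\ge3$. If $m\ge3$, then (1) would give $s\le\lceil(k-1)/2\rceil\le k/2$. So $m=2$ and $k'=2k-s\le2k-3$. By Lemma 7, $Q$ is a monomial, say $Q=Ma^q$. The heavy exponents are then exactly the $q+e_j$ with $j\in U$. Hence $\mu\le tM$.

**Case $2\le t\le k/2$.** Put $r=k-t$. Choose $t'\in\{t,t+1\}$ with $r-t'$ even, and note that $t'\le r$. We define a random zero $a$ of $D$ as follows.

- Put $a_j=1$ for $j\in U$, and order $J\setminus U$ uniformly at random.
- Give the first $t'$ indices values that sum to $-t$. If $t'=t$, use $t$ copies of $-1$. Otherwise use $t-1$ copies of $-1$ together with $e^{\pm2\pi\mathrm i/3}$.
- Pair the remaining indices consecutively. Give each pair the values $(\xi,-\xi)$, with independent uniform $\xi$ on the unit circle.

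For an exponent $v$ of $P'$, let $\psi(v)=\operatorname{Re}\mathbb E\,a^v$ and $o=|\operatorname{supp}v\setminus U|$.

If $o=0$, then $\psi(v)=1$. This includes all heavy exponents.

If $o=1$, the expectation vanishes when the one index outside $U$ is paired. For any integer power, the real parts of the $t'$ fixed values sum to at least $-t$. So $\psi(v)\ge-t/r$.

If $o\ge2$, then (2) gives $t'\le t+1\le\sigma$ and $o<r$. Averaging over the variables $\xi$ gives zero whenever some pair has exactly one member in $\operatorname{supp}v$. So Lemma 9 gives $|\psi(v)|\le t'/r$.

Since $r\ge k-\sigma$, we always have $\psi(v)\ge-\sigma/(k-\sigma)$. Write $W=P'(1,\dots,1)\le kM$. Then
$$0=\operatorname{Re}\mathbb E\,P'(a)\ge\mu-\frac{\sigma}{k-\sigma}(W-\mu).$$
Therefore $\mu\le\sigma W/k\le\sigma M$.

*Step 4: counting.* There are $kM-\mu$ indices outside $H$. By Step 2, $|H|\ge\mu/M$. Consequently,
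$$k'\ge kM-\mu\Big(1-\frac1M\Big)\ge kM-\sigma(M-1)\ge km-\sigma(m-1),$$
where the last inequality uses $M\ge m$ and $\sigma<k$. So (1) holds with $s-1$ in place of $s$. This contradicts the minimality of $s$. ∎

**Lemma 9.** *Let $1\le t'\le r$ with $r-t'$ even, and split an $r$-element set into two nonempty parts. Choose $(r-t')/2$ disjoint pairs uniformly at random. The probability that no pair meets both parts is at most $t'/r$.*

*Proof.* We induct on $r-t'$. The case $r=t'$ is trivial. Let $o$ be the size of the smaller part.

If $o=1$, the probability is exactly $t'/r$. If $o=2$, it is
$$\frac{t'(t'-1)+(r-t')}{r(r-1)}\le\frac{t'}r.$$
If $o\ge3$, the first pair meets both parts with probability $2o(r-o)/(r(r-1))\ge2/r$. Otherwise both parts remain nonempty after its removal. Induction then bounds the probability by
$$\Big(1-\frac2r\Big)\frac{t'}{r-2}=\frac{t'}r.\qquad∎$$
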